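# On the Weight That Makes a Soft Rule Hard in Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Markov Logic Network (MLN), a hard rule is often replaced by a soft rule with a large weight. Xiong et al. (2026) measured the resulting error in total variation (TV) distance, for one network on ten elements. We determine how the weight needed for a small error can depend on the domain size $n$. On the positive side, for quantifier-free MLNs with two variables, we prove that this weight is either bounded or of exact order $\sqrt L$, $L$ or $L^2$, where $L$ is one of $n,\log n,\log\log n,\dots$ Every one of these orders occurs. Thus $\sqrt n$ and $(\log\log n)^2$ are possible, while $n^{1/3}$ and $n\log n$ are not. The proof also gives the asymptotic form of the partition function of every such MLN up to a constant factor. On the negative side, with three variables the weight can have order $n^r$ for any rational $r\in(0,1)$, and its boundedness is undecidable. With two variables and existential quantifiers, it can oscillate.

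**Keywords:** TV Distance, Markov Logic Networks, Hard and Soft Rules, Weighted First-Order Model Counting

## 1. Introduction

A Markov Logic Network (Richardson and Domingos, 2006) is a set of weighted first-order formulas. A formula of infinite weight is a hard rule, and a formula of finite weight is a soft rule. On a fixed domain, a soft rule converges to the hard rule as its weight grows. Xiong et al. (2026) report a belief among practitioners that a weight of about 10 is already enough. They test it with their lifted algorithm for the TV distance, and observe a rapid decay of the distance on a domain of size 10. An MLN, however, is a template for domains of every size. This raises the question: *How fast must the weight of a soft rule grow with the domain for the rule to behave like a hard one, and which growth rates are possible?*

We call the least weight that brings the TV distance down to $1/2$ the *hardening weight*. Any other fixed tolerance changes it only by an additive constant. We first study it for quantifier-free MLNs with two variables, a class that contains the networks in both experiments of Xiong et al. (2026).

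Our main result is a complete list of growth rates (Theorems 11 and 12). For every network and rule in this class, the hardening weight is within constant factors of one of
$$n^2,\ \ n,\ \ \sqrt n,\qquad(\log n)^2,\ \ \log n,\ \ \sqrt{\log n},\qquad(\log\log n)^2,\ \ \log\log n,\ \ \sqrt{\log\log n},\qquad\dots$$
or is bounded, and each possibility occurs. No genericity is assumed of the other weights. The gaps in the list have direct consequences. If a weight $o(\sqrt n)$ suffices, then a weight $O(\log^2 n)$ suffices. If a constant weight suffices for infinitely many domain sizes, then a constant weight suffices for all of them.

The proof writes the weight of the violating interpretations as a sum over cardinality vectors. Either the largest classes of elements decide the hardening weight, or they can be summed out. Summing them out leaves a problem of the same form with fewer classes, in which $n$ is replaced by roughly $\log n$.

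Our negative results show that both restrictions on the formulas are needed. With three variables, the hardening weight can follow the run of an arbitrary counter machine. With existential quantifiers, it need not have a single growth rate. Finally, we solve the example of Xiong et al. (2026) asymptotically. There, weight 10 gives TV distance about $1/2$ on 175 elements.

## 2. Related Work

Xiong et al. (2026) show that the TV distance between two-variable MLNs is computable in time polynomial in $n$. This evaluates the error for a given size and weight, but does not describe its growth. The closest asymptotic result is due to Koponen (2025). For a rule with at least three variables that bounds vertex degrees, she proves that under any fixed weight the probability of having no violation tends to zero. In our terms, the hardening weight of that rule tends to infinity. She also analyzes MLNs with one unary predicate, and Tousinejad and Koponen (2026) study a family of MLNs on coloured digraphs. Poole et al. (2014) and Mittal et al. (2019) study how marginals degenerate as the domain grows, and the latter scale the weights down to prevent it. Alessandroni et al. (2026) compute sufficient penalty weights for Gibbs solvers on a given optimization instance. We know of no earlier classification of the possible growth rates.

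We start from the cell formula of lifted inference (Van den Broeck, 2011; Beame et al., 2015). Special cases of the resulting sums are classical. Gaussian lattice sums appear in the enumeration of coloured graphs (Wright, 1961), and the Lambert function appears in the expected number of independent sets of a random graph (Banderier et al., 2014). We treat all such sums, including those with degenerate maxima, uniformly in an additional weight. For this we use a known error bound for quadratic functions (Luo and Sturm, 2000). Our three-variable construction combines two known ideas: encoding a machine along a linear order (Beame et al., 2015), and using weights in place of existential quantifiers (Jaeger, 2015).

## 3. Background

Logarithms are natural. The letters $c,C$ denote positive constants that depend only on the fixed network or sum, and may change between occurrences. We write $F\asymp G$ for $F=\Theta(G)$. "Large $w$" means that $w$ exceeds a constant.

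### 3.1. Markov Logic Networks

Formulas are built from equality and predicates of arity 0, 1 or 2, without constants or function symbols. The domain is $\{1,\dots,n\}$. An MLN $\Phi$ is a finite set of pairs $(\beta,\varpi)$, where $\beta$ is a formula and $\varpi\in\mathbb R\cup\{\infty\}$. Let $\nu(\beta,I)$ be the number of groundings of $\beta$ that are false in the interpretation $I$.

**Definition 1** *The weight of $I$ is $\exp(-\sum_{(\beta,\varpi)\in\Phi}\varpi\,\nu(\beta,I))$, with $\infty\cdot0=0$. The partition function $Z_n(\Phi)$ is the sum of all weights. Dividing by it gives the distribution of $\Phi$.*

Counting true groundings instead gives the same distribution. We write $\mathbf{QF}^k$ for the quantifier-free formulas with at most $k$ variables, and for the MLNs made of them.

### 3.2. The Hardening Weight

Fix an MLN $\Phi$ and a rule $\alpha$. Let $Z_{n,v}$ be the total $\Phi$-weight of the interpretations with $\nu(\alpha,I)=v$, and put $P_n(z)=\sum_vZ_{n,v}z^v$. We always assume that $Z_{n,0}>0$ for all $n$.

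Let $d_n(w)$ be the TV distance between $\Phi\cup\{(\alpha,w)\}$ and $\Phi\cup\{(\alpha,\infty)\}$. The second distribution is the first conditioned on $\nu(\alpha,I)=0$. Hence
$$d_n(w)=1-\frac{P_n(0)}{P_n(e^{-w})}=\frac{R_n(w)}{1+R_n(w)},\qquad R_n(w):=\sum_{v\ge1}\frac{Z_{n,v}}{Z_{n,0}}e^{-wv}.\tag{1}$$

**Definition 2 (Hardening Weight)** *The hardening weight of $(\Phi,\alpha)$ is $h_n=\min\{w\ge1: d_n(w)\le1/2\}$.*

For $t\ge0$ we have $R_n(w+t)\le e^{-t}R_n(w)$. Thus $d_n(h_n+t)\le e^{-t}$, and $d_n(h_n-t)\ge1-e^{-t}$ whenever $h_n>1$. The transition therefore takes place in a window of constant width.

### 3.3. Scales and Expansions

Let $W$ be the Lambert function, defined by $W(\mu)e^{W(\mu)}=\mu$. Put $W_0(\mu)=\mu$ and $W_{j+1}=W\circ W_j$. Then $W_j$ is asymptotic to the $j$-fold logarithm.

**Definition 3** *A* scale *is the function $1$ or a function $W_j^p$ with $j\ge0$ and $p\in\{\frac12,1,2\}$. A function is* regular *if it is $\Theta$ of a scale. An* expansion *is a finite real linear combination of the functions $W_j^2$, $W_j$ and $\log W_j$.*

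Regular functions are closed under finite maxima, constant shifts of the argument, and substitution of $W(\mu)$ for $\mu$. Expansions have three properties that we will use. The first two follow from $\log W_j=W_{j+1}+\log W_{j+1}$. The third holds because every generator other than $\mu^2$ has bounded derivative for large $\mu$.

- **(E1)** Every expansion can be written as $a\mu^2+b\mu+E'(W(\mu))$ with $E'$ an expansion. The last term is $O(\log^2\mu)$.
- **(E2)** Every nonzero expansion is asymptotic to a nonzero multiple of some $W_j$ or $W_j^2$. In particular, the maximum of finitely many expansions eventually equals one of them.
- **(E3)** If $E$ is an expansion and $r$ is a constant, then $E(\mu+r)$ is an expansion up to $O(1)$.

## 4. A Reduction to Standard Sums

In this section, we express the hardening weight through a class of sums that is suited to induction. For vectors indexed by a finite set $T$, let $|\cdot|$ be the $\ell_1$-norm, let $k!=\prod_ik_i!$, and let $\mathbf e_i$ be the unit vectors. A *penalty* is a polynomial $V=V_1+V_2$ with nonnegative coefficients, where $V_d$ is homogeneous of degree $d$ and every variable of $V_2$ also occurs in $V_1$.

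**Definition 4 (Standard Sum)** *A standard sum is $S(\mu,w)=\sum_{k\in\mathbb N^T\cap\mu Y}t(k)$, where*
$$t(k)=\frac{\mu^{|k|}}{k!}\prod_{i\in T}(k_i+1)^{p_i}\cdot\exp\Big(\mu^2f(k/\mu)+\lambda\cdot k-wV(k)+e^{-w}U(k)\Big),$$
*$p,\lambda\in\mathbb R^T$, and $V,U$ are penalties. It is of one of two kinds.*

- Closed: *$T\neq\emptyset$, $Y=\{y\in\mathbb R_+^T:|y|=1\}$, $\mu$ is a positive integer, and $f$ is a quadratic form.*
- Open: *$Y=\mathbb R_+^T$, $\mu$ is a positive real, and $f(y)=\sum_iy_i-A(y)$ for a quadratic form $A$ with $A(y)\ge c|y|^2$ on $Y$.*

*The* threshold *of $S$ against an expansion $E$ is $\theta(\mu)=\inf\{w\ge1:S(\mu,w)\le e^{E(\mu)+w}\}$.*

The sum is nonincreasing in $w$. Hence changing it by a bounded factor, for all large $w$, changes $\theta$ by $O(1)$.

**Lemma 5** *Let $\Phi$ and $\alpha$ be in $\mathbf{QF}^2$. There are finitely many triples $(S,r,\sigma)$, with $S$ a closed sum, $r\in\mathbb N$ and $\sigma\in\mathbb R$, such that for large $n$ and $w$,*
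$$c\,F_n(Cw)\le e^{-w}P_n'(e^{-w})\le C\,F_n(w/C),\qquad F_n(w):=\sum_{(S,r,\sigma)}\mu^\sigma e^{-\mu-w}S(\mu,w),$$
*where $\mu=n-r$ in each summand. Likewise, $P_n(0)\asymp\sum\mu^\sigma e^{-\mu}S(\mu)$ for finitely many triples whose sums have $V=U=0$.*

**Proof** The 1-type of an element is the truth assignment to the atoms that mention this element and no other. Once the nullary atoms and all 1-types are fixed, the weight factors over elements and unordered pairs. This gives the cell formula: $P_n(z)$ is a sum, over assignments to the nullary atoms, of expressions
$$\rho_\emptyset(z)\sum_{n_1+n_2+\dots=n}\frac{n!}{\prod_in_i!}\prod_i\rho_i(z)^{n_i}\rho_{ii}(z)^{\binom{n_i}2}\prod_{i<j}\rho_{ij}(z)^{n_in_j}.$$
Here $i,j$ range over 1-types, and each $\rho$ is a fixed polynomial with nonnegative coefficients.

Split this sum into parts according to whether each $n_i$ is $0$, $1$ or at least $2$. In one part, let $T$ be the set of types of the last kind and write $n_i=k_i+2$ on $T$. Then $|k|=\mu=n-r$ for a constant $r$, and the multinomial coefficient is
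$$\asymp\mu^{r+1/2}e^{-\mu}\,\frac{\mu^{|k|}}{k!}\prod_{i\in T}(k_i+1)^{-2}.$$
Drop the factors with exponent zero, and discard the part if a remaining factor is the zero polynomial. Each remaining exponent $m_\rho(k)$ is $1$, $k_i+2$, $(k_i+2)(k_j+2)$ or $\binom{k_i+2}2$. So $m_\rho(0)\ge1$, the polynomial $\bar m_\rho=m_\rho-m_\rho(0)$ is a penalty, and $m_\rho$ is within constant factors of a product of powers of the $k_i+1$. Setting $z=0$ proves the claim about $P_n(0)$.

Call $\rho$ *vanishing* if $\rho(0)=0$, and *varying* if it is nonconstant with $\rho(0)>0$. Let $V$ and $U$ be the sums of $\bar m_\rho$ over the vanishing and the varying factors, respectively. Define $f$ and $\lambda$ by $f(k)+\lambda\cdot k=\sum_{\rho(0)>0}\bar m_\rho(k)\log\rho(0)$.

Let $z=e^{-w}$ with $w$ large. For vanishing $\rho$, the value $\rho(z)$ lies in $[e^{-Cw},e^{-w/C}]$ and $z\rho'/\rho\asymp1$. For varying $\rho$, both $\log(\rho(z)/\rho(0))$ and $z\rho'/\rho$ lie in that interval. Hence $\prod_\rho\rho(z)^{\bar m_\rho(k)}$ lies between the values of
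$$\exp\big(f(k)+\lambda\cdot k-w'V(k)+e^{-w'}U(k)\big)$$
at $w'=Cw$ and at $w'=w/C$. Applying $z\,d/dz$ gives one summand for each nonconstant factor $\rho_*$, with the multiplier $m_{\rho_*}(k)\,z\rho_*'/\rho_*$. We absorb $m_{\rho_*}(k)$ into the exponents $p_i$. What is left is $(z\rho_*'/\rho_*)\prod_\rho\rho(z)^{m_\rho(0)}$, which lies in $[e^{-Cw},e^{-w/C}]$ after enlarging $C$. ■

## 5. Classification Results

In this section, we prove that every threshold is regular, and then that every scale is the order of some hardening weight.

### 5.1. Basic Estimates

Fix a standard sum. Put $\iota=1$ if it is closed and $\iota=0$ if it is open. Let $B$ be the set of variables of $V$, and let $X=\{y\in\mathbb R_+^T:V_2(y)=0\}$. The set $X$ is a union of faces of the orthant.

In an open sum, $e^{-w}U_2\le A/2$ for large $w$. So $\log t(k)\le-c|k|^2$ when $|k|>\Lambda\mu$ and $\Lambda$ is a large constant. By enlarging $\Lambda$, we can make these terms total less than $e^{-C\mu^2}$ for any prescribed $C$. We may therefore restrict $k/\mu$ to the compact set $Y_\Lambda=\{y\in Y:|y|\le\Lambda\}$, which leaves $\mu^{O(1)}$ terms in either kind of sum. For these terms, Stirling's formula gives
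$$\log t(k)=\mu^2f(k/\mu)+\mu\varphi(k/\mu)-wV(k)+e^{-w}U(k)+O(\log\mu),\tag{2}$$
where $\varphi(y)=\sum_i(y_i-y_i\log y_i+\lambda_iy_i)$. The function $\varphi$ is strictly concave. For nonnegative vectors $u,u'$ of norm $O(\mu)$, it satisfies
$$|\mu\varphi(u/\mu)-\mu\varphi(u'/\mu)|\le C(1+|u-u'|)\log\mu.\tag{3}$$
Every $y\in Y$ has a *rounding*, that is, a vector $k\in\mathbb N^T\cap\mu Y$ with $|k-\mu y|\le|T|$ and $\operatorname{supp}k\subseteq\operatorname{supp}y$.

Suppose $X\cap Y\ne\emptyset$ and let $a=\max_{X\cap Y}f$. To *normalize* the sum, we replace $f$ by $f-a$ in the open case. In the closed case we replace it by $f-a(\sum y_i)^2-K(\sum y_i-1)^2$, with $K$ large. This multiplies $S$ by $e^{-a\mu^2}$. Afterwards $f\le0$ on all of $X$, and $f\le C-c|y|^2$ on $\mathbb R_+^T$. For a normalized sum, put
$$M=\{y\in X:f(y)=0\},\qquad M_0=\{y\in M:V_1(y)=0\}.$$
The set $M$ is a nonempty compact subset of $Y$. Membership in $X$ depends only on the support, so $\partial_if(y)=\partial_iV_2(y)=0$ for $y\in M$ and $i\in\operatorname{supp}y$. Consequently, a rounding $k$ of a point of $M$ has $\mu^2f(k/\mu)=O(1)$ and $V_2(k)=0$.

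Part (a) of the next lemma is a known kind of error bound (see Luo and Sturm, 2000). We include a proof. It uses the bound of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the total violation of its defining linear constraints.

**Lemma 6** *In a normalized sum, the following hold.*

*(a) $M$ is a finite union of polytopes, and $f(y)\le-c\operatorname{dist}(y,M)^2$ on $X$.*

*(b) Let $\ell$ be affine and nonnegative on $M$, and let $M'=M\cap\{\ell=0\}$. If $g$ is affine and $g\le0$ on $M'$, then $g\le C\ell$ on $M$. If $M'\neq\emptyset$, then $\operatorname{dist}(y,M')\le C\ell(y)$ on $M$.*

**Proof** (a) The inequality is clear for large $|y|$, so it suffices to prove both claims on each polytope $\Pi\subseteq X$. We use induction on its dimension. If $\Pi$ misses $M$, compactness suffices. Otherwise fix $m\in M\cap\Pi$.

Suppose $f$ is concave on $\Pi$. Then $-f(y)=\ell(y-m)+\|L(y-m)\|_2^2$ on $\Pi$, with $\ell,L$ linear and $\ell(y-m)\ge0$. So $M\cap\Pi$ is the polytope on which both terms vanish, and Hoffman's bound gives $\operatorname{dist}(y,M)\le C\sqrt{-f(y)}$.

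Otherwise $f$ is strictly convex along some direction of $\Pi$. Each $y\in\Pi$ lies on a chord in that direction whose endpoints are in proper faces. If $y'$ is the nearer endpoint, then $-f(y)\ge-f(y')/2+c|y-y'|^2$. Thus $M\cap\Pi$ lies in the proper faces, and both claims follow by induction.

(b) On a polytope of $M$ that misses $M'$, we have $\ell\ge c$. On any other, $\{\ell=0\}$ is a face, and both $g$ and the distance to this face are convex. It then suffices to choose $C$ for the finitely many vertices. ■

Call $y\in M$ *stable* if all points of $M$ near $y$ have the same support as $y$. If $y$ is not stable, then some polytope of $M$ contains $y$ and a point $y'$ with $\operatorname{supp}y'\not\subseteq\operatorname{supp}y$. In that case, for small $\varepsilon>0$,
$$\varphi\big(y+\varepsilon(y'-y)\big)\ge\varphi(y)+c\,\varepsilon\log(1/\varepsilon).\tag{4}$$

Call an index $i$ *profitable* at $y\in M$ if $\partial_iV_2(y)=0$ and $\partial_if(y)>0$. Profitable indices are the source of the square roots in our list.

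**Lemma 7** *In a normalized sum, suppose that no index is profitable at any point of $M_0$. Then on $\mathbb R_+^T$,*
$$f(y)\le-c\operatorname{dist}(y,M)^2+CV_2(y)+CV_1(y)\sqrt{V_2(y)}.$$
*If no index is profitable at any point of $M$, the last term can be omitted.*

**Proof** Let $D$ be the set of indices $i$ for which $V_2$ has a monomial $y_iy_j$ with $y_i\le y_j$, allowing $j=i$. Obtain $y'$ from $y$ by setting the coordinates in $D$ to zero. Then $y'\in X$, and $s=|y-y'|$ satisfies $s^2\le CV_2(y)$. Let $m\in M$ be nearest to $y'$, at distance $d$. By Lemma 6(a) and Taylor's formula,
$$f(y)\le-cd^2+\sum_{i\in D}y_i\,\partial_if(m)+Csd+Cs^2.$$
The gradient of $V_2$ vanishes on $M_0$, so the first hypothesis says that $\partial_if\le0$ on $M_0$. Lemma 6(b) gives $\partial_if(m)\le CV_1(m)\le C(V_1(y)+d)$.

Under the second hypothesis, Lemma 6(b) gives $\partial_if(m)\le C\partial_iV_2(m)\le C(\partial_iV_2(y)+d)$. We then use $\sum_iy_i\partial_iV_2(y)=2V_2(y)$.

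In both cases we finish with $Csd\le cd^2/2+C's^2$ and $\operatorname{dist}(y,M)\le d+s$. ■

### 5.2. Descent and the Partition Function

The following lemma is the central step. It sums out the coordinates of order $\mu$, uniformly in $w$.

**Lemma 8 (Descent)** *Consider a normalized sum with $T\neq\emptyset$. Let $b$ satisfy $\varphi\le b$ on $M_0$, and put $M^*=\{y\in M_0:\varphi(y)=b\}$. Assume:*

- **(H1)** *$f(y)\le-c\operatorname{dist}(y,M)^2$ on $\mathbb R_+^T$;*
- **(H2)** *$U_2\le-Cf$ on $Y$;*
- **(H3)** *every $y\in M^*$ is stable, and its support contains no variable of $U$.*

*If $M^*=\emptyset$, then $S(\mu,w)\le e^{(b-c)\mu}$ for large $\mu$ and $w$. Otherwise $M^*$ is finite, and there are reals $\sigma_y$ and open sums $S_y$ with fewer than $|T|$ indices such that, uniformly for large $\mu$ and $w$,*
$$S(\mu,w)\asymp e^{b\mu}\sum_{y\in M^*}\mu^{\sigma_y}\,S_y(W(\mu),w).$$

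**Proof** The set $M^*$ is finite because $\varphi$ is strictly concave and $M_0$ is a finite union of polytopes. We choose a small radius $r>0$ first and a large $w_0$ second, and let $w\ge w_0$.

*Localization.* By (2) and (H2), for $\mu\ge2w_0$,
$$\log t(k)\le\mu\,\big[w_0f-w_0V_1+e^{-w_0}U_1+\varphi\big](k/\mu)+O(\log\mu).$$
As $w_0\to\infty$, the bracket decreases to $\varphi$ on $M_0$ and to $-\infty$ elsewhere. By compactness, for large $w_0$ it is at most $b-c$ at all points of $Y_\Lambda$ at distance at least $r$ from $M^*$. The corresponding terms total at most $e^{(b-c)\mu}$. This settles the case $M^*=\emptyset$.

*Local geometry.* Fix $y\in M^*$ with support $J$. Write $f(y+u)=-\gamma\cdot u-q(u)$, and let $q(\cdot,\cdot)$ be the bilinear form of the quadratic form $q$. By (H1), $y$ maximizes $f$ on the orthant. So $\gamma\ge0$, $\gamma$ vanishes on $J$, and $q\ge0$ on $\mathbb R^J$. Also $J\ne\emptyset$, since $|y|=1$ in the closed case and $\partial_if(0)=1$ in the open case. Put
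$$N=\{u\in\mathbb R^J:q(u)=0\},\qquad\Gamma=\{i\notin J:\gamma_i=0\}.$$
By (H1) and stability, both $M$ and $M_0$ coincide with $y+N$ near $y$. This has three consequences.

1. The gradient $g\in\mathbb R^J$ at $y$ of the restriction of $\varphi$ to $\mathbb R^J_+$ is orthogonal to $N$, since $y$ maximizes $\varphi$ on $M_0$.
2. We have $q(\mathbf e_i,N)=0$ for $i\in J\cup\Gamma$. Indeed, $\partial_if$ is affine, nonpositive on $M$, and zero at $y$.
3. We have $q(u)\ge c\operatorname{dist}(u,N)^2\ge c|u_\Gamma|^2$ on $\mathbb R^J\times\mathbb R_+^\Gamma$. This is (H1) at $y+\varepsilon u$ for small $\varepsilon$.

*Indices outside $J\cup\Gamma$.* Fix $s\in J$. Suppose $|k/\mu-y|<r$ and $k_i\ge1$ for some $i$ with $\gamma_i>0$. Replace $k$ by $k-\mathbf e_i+\iota\mathbf e_s$. This increases $\mu^2f(k/\mu)$ by at least $(\gamma_i-Cr)\mu-C$. It does not increase $V$, it decreases $U$ by $O(\mu)$, and it changes the other factors by $\mu^{O(1)}$. For small $r$ and large $w_0$, we get $t(k)\le e^{-c\mu}S(\mu,w)$. These terms therefore total $o(S(\mu,w))$.

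*Summation over $J$.* The remaining terms near $\mu y$ have $k=\mu y+u$ with $u=(u_J,l)$ and $l\in\mathbb N^\Gamma$. Neither $V$ nor $U$ involves $J$. Stirling's formula on $J$ gives, for a constant $\sigma$,
$$t(k)\asymp\mu^\sigma e^{b\mu}\,\tau(l)\,\exp\Big(-q(u)+g\cdot u-\Theta\big(|u_J|^2/\mu\big)\Big),$$
$$\tau(l)=\frac{\mu^{|l|}}{l!}\prod_{i\in\Gamma}(l_i+1)^{p_i}\exp\big(\lambda\cdot l-wV(l)+e^{-w}U(l)\big).$$

Let $H=\mathbb R^J$ in the open case, and let $H$ be the zero-sum subspace of $\mathbb R^J$ in the closed case. Since $M\subseteq Y$, we have $N\subseteq H$, and $N$ is the kernel of $q$ on $H$. By consequence 2 we can complete the square: there is a linear map $L$ with
$$Ll\in l-\iota\Big(\sum_il_i\Big)\mathbf e_s+H,\qquad q(Ll,H)=0.$$
For fixed $l$, write $u=Ll+\delta$. Then $\delta$ lies in a translate, within $H$, of the lattice $H\cap\mathbb Z^J$. We have $q(u)=A'(l)+q(\delta)$, where $A'(l)=q(Ll)\ge c|l|^2$ by consequence 3.

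Decompose $\delta=\delta'+\delta''$ with $\delta'\in N$ and $\delta''\perp N$. By consequence 1, $-q(\delta)+g\cdot\delta$ depends only on $\delta''$, and it is at most $C-c|\delta''|^2$. The factor $\exp(-\Theta(|u_J|^2/\mu))$ is bounded by a Gaussian in $\delta'$ of width $O(\sqrt\mu)$, whose centre depends on $l$. Hence, uniformly in $l$,
$$\sum_\delta\exp\Big(-q(\delta)+g\cdot\delta-\Theta\big(|u_J|^2/\mu\big)\Big)\le C\mu^{\dim N/2}.$$
For $|l|\le\sqrt\mu$ there is a matching lower bound. Indeed, $\Omega(\mu^{\dim N/2})$ lattice points lie within bounded distance of $\{\delta'\in N:|\delta'|\le\sqrt\mu\}$. Each has $|u|=O(\sqrt\mu)<r\mu$ and contributes $\Omega(1)$.

*The remaining sum.* Put $\mu'=W(\mu)$. Since $\mu=\mu'e^{\mu'}$,
$$\mu^{|l|}e^{-A'(l)}=\mu'^{\,|l|}\exp\Big(\mu'^2\big(|l/\mu'|-A'(l/\mu')\big)\Big).$$
So $\sum_l\tau(l)e^{g\cdot Ll-A'(l)}$ is an open sum $S_y(\mu',w)$ with index set $\Gamma$. Its term $l=0$ equals $1$, and its terms with $|l|>\sqrt\mu$ total $o(1)$ by Section 5.1. The lemma follows with $\sigma_y=\sigma+\dim N/2$. The error $e^{(b-c)\mu}$ from localization is absorbed because $S_y\ge1$. ■

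**Theorem 9** *The logarithm of a standard sum with $V=U=0$ is an expansion up to $O(1)$. Consequently, for every $\mathbf{QF}^2$ MLN $\Phi$ with $Z_n(\Phi)>0$ for all $n$, there are $m\in\mathbb N$ and reals $a_j,b_j,\sigma$ such that*
$$Z_n(\Phi)\asymp W_m(n)^\sigma\exp\Big(\sum_{j=0}^m\big(a_jW_j(n)^2+b_jW_j(n)\big)\Big).$$

**Proof** We use induction on $|T|$. If $T=\emptyset$, the sum is $1$. Otherwise normalize it and take $b=\max_M\varphi$. Here $X=\mathbb R_+^T$ and $M_0=M$. So (H1) is Lemma 6(a), (H2) is trivial, and (H3) follows from (4). Lemma 8, the induction hypothesis and (E2) give the first claim. The second follows from (E2) and Lemma 5, with $\alpha$ a tautology. ■

### 5.3. The Possible Growth Rates

**Proposition 10** *The threshold of any standard sum against any expansion is regular.*

**Proof** We use induction on $|T|$. If $T=\emptyset$, then $\theta=\max(1,-E)$ and (E2) applies. Otherwise write $E=a\mu^2+b\mu+E'(W(\mu))$.

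Let $S(\mu,\infty)$ be the sum of the terms with $V(k)=0$, with $U$ omitted. It is zero or a standard sum on $T\setminus B$ without penalties. By Theorem 9,
$$G(\mu):=\log S(\mu,\infty)-E(\mu)$$
is $-\infty$ or an expansion up to $O(1)$. Clearly $\theta\ge G$.

We use two further principles. A single term with $\log t(k)>E+w$ shows that $\theta\ge w$. If $\log S\le E+O(w)$ at a chosen weight $w=w(\mu)$, then $\theta=O(w)$. Each step below either determines the order of $\theta$ or yields assumptions for the next step.

*Step 1: the quadratic term.* By (2), $\theta=O(\mu^2)$. Let $a_0$ and $a_1$ be the maxima of $f$ on $Y\cap\{V_1=0\}$ and on $Y\cap X$, with $\max\emptyset=-\infty$. If $a_0>a$, then $G=\Omega(\mu^2)$ and $\theta\asymp\mu^2$.

Assume $a_0\le a$. Then $f\le a+CV_1$ on $Y_\Lambda$. Indeed, either $V_1\ge c$ on $Y$, or each $y\in Y$ is within $O(V_1(y))$ of $Y\cap\{V_1=0\}$. Taking $w$ to be a large multiple of $\mu$ in (2) gives $\theta=O(\mu)$.

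If $a_1>a$, a rounding of a maximizer has $V(k)=O(\mu)$, so $\theta\asymp\mu$. If $a_1<a$, compactness gives a constant $w$ with $f-wV_2+e^{-w}U_2\le a-c$ on $Y_\Lambda$, so $\theta\asymp1$. We may thus assume $a_1=a$. Normalize the sum and subtract $a\mu^2$ from $E$. Now $E=b\mu+O(\log^2\mu)$.

*Step 2: order $\mu$.* If $\varphi(y)>b$ for some $y\in M_0$, rounding $y$ gives $G=\Omega(\mu)$, so $\theta\asymp\mu$. Assume therefore that $\varphi\le b$ on $M_0$.

Suppose $i$ is profitable at $y\in M$, and let $m$ be a positive integer with $m=o(\mu)$. Obtain $k$ by adding $m(\mathbf e_i-\iota\mathbf e_s)$ to a rounding of $y$, where $s\in\operatorname{supp}y$ in the closed case. Then $\mu^2f(k/\mu)\ge c\mu m-Cm^2$ and $V_2(k)=O(m^2)$. For $w\ge1$, this gives
$$\log t(k)-E(\mu)-w\ \ge\ c\mu m-C\mu-w\big(\mu V_1(y)+Cm^2\big).\tag{5}$$
If $y\in M_0$, a large constant $m$ shows that $\theta\asymp\mu$. Assume therefore that no index is profitable at a point of $M_0$.

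*Step 3: order $\sqrt\mu$.* Put $\Delta=\operatorname{dist}(k,\mu M)$. If $M_0\neq\emptyset$, Lemma 6(b) shows that $k$ is within $O(\Delta+V_1(k))$ of $\mu M_0$. If $M_0=\emptyset$, then $\Delta+V_1(k)\ge c\mu$. In both cases, using (3) in the first,
$$\mu\varphi(k/\mu)\le b\mu+C\big(1+\Delta+V(k)\big)\log\mu.\tag{6}$$
Since $V_1(k)=O(\mu)$, we have $V_1(k)\sqrt{V_2(k)}\le C\sqrt\mu\,V(k)$. Lemma 7 therefore gives
$$\mu^2f(k/\mu)\le-c\Delta^2+C\sqrt\mu\,V(k).$$
When $w$ is a large multiple of $\sqrt\mu$, every term thus has $\log t(k)\le b\mu+O(\log^2\mu)$. Hence $\theta=O(\sqrt\mu)$. If some index is profitable at a point of $M$, then (5) with $m=\lceil\sqrt\mu\rceil$ gives $\theta\asymp\sqrt\mu$.

Otherwise the second part of Lemma 7 applies. Replace $S(\mu,w)$ by $S(\mu,w+w_1)$ for a large constant $w_1$. This replaces $f$, $\varphi$ and $U$ by $f-w_1V_2$, $\varphi-w_1V_1$ and $e^{-w_1}U$. It changes $\theta$ by $O(1)$, and it preserves $M$, $M_0$, $G$, the values of $\varphi$ on $M_0$, and (6). We may thus assume
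$$f(y)\le-c\operatorname{dist}(y,M)^2-V_2(y)\quad\text{on }\mathbb R_+^T.\tag{7}$$

*Step 4: order $\log^2\mu$.* Take $w=K\log\mu$ with $K$ large. By (2), (6) and (7), with constants independent of $K$,
$$\log t(k)\le b\mu+C\log^2\mu-c\Delta^2-V(k)\log\mu.$$
So $G\le C\log^2\mu$, and the terms with $\Delta+V(k)>C'\log\mu$ total at most $e^{E(\mu)}$ for a suitable $C'$.

Any other $k$ is within $O(\log\mu)$ of $\mu y$ for some $y\in M_0$. Let $k_B$ be its part on $B$. Put $k^\circ=k-k_B+\iota|k_B|\mathbf e_s$, where $s\in\operatorname{supp}y$ in the closed case. By (7), $\partial_if(y)\le0$ for all $i$, with equality on the support of $y$. Hence
$$\mu^2f(k/\mu)\le\mu^2f(k^\circ/\mu)+C|k_B|\log\mu.$$
We have $V(k^\circ)=0$ and $V(k)\ge c|k_B|$. For large $K$, (2) and (3) now give $t(k)\le\mu^CS(\mu,\infty)$. Therefore
$$G\le\theta\le\max(G,0)+O(\log\mu).$$
By (E2), either $G\sim c\log^2\mu$, and then $\theta\asymp\log^2\mu$, or $G\le C\log\mu$. We may thus assume $\theta=O(\log\mu)$.

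*Step 5: order $\log\mu$.* We show that $\theta=\Omega(\log\mu)$ if (H2) or (H3) fails. Let $w=\eta\log\mu$ for a small constant $\eta\in(0,1/2]$.

Suppose (H2) fails. For small $z>0$, the maximum $\psi(z)=\max_Y(f+zU_2)$ is then positive, and it is attained in a fixed bounded set. The function $\psi$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Section 2.6). Applied to $1/\psi(1/x)$, this gives $\psi(z)\ge z^C$ for small $z$. Take $z=e^{-w}/(1+w)$. By (7), $V_2\le-f$, so at a maximizer
$$f-wV_2+e^{-w}U_2\ge(1+w)\psi(z)\ge\mu^{-1/2}$$
when $\eta$ is small. A rounding then has $\log t(k)\ge\mu^{3/2}-O(\mu\log\mu)$.

Suppose some $y\in M^*$ is not stable. Round the point of $M$ in (4), with $\varepsilon=\mu^{-1/2}$. Then $V(k)=O(\sqrt\mu)$, so $\log t(k)\ge b\mu+(c-C\eta)\sqrt\mu\log\mu$.

Suppose the support of some $y\in M^*$ contains a variable of $U$. A rounding of $y$ has $V(k)=0$ and $U(k)\ge c\mu$, so $\log t(k)\ge b\mu+c\sqrt\mu$.

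In all three cases $\log t(k)>E+w$, and hence $\theta\asymp\log\mu$.

*Step 6: descent.* In the remaining case, Lemma 8 applies. If $M^*=\emptyset$, then $\theta\asymp1$. Otherwise let $\theta_y$ be the threshold of $S_y$ against the expansion $E'(\mu')-\sigma_y(\mu'+\log\mu')$. Since $\log\mu=\mu'+\log\mu'$ for $\mu'=W(\mu)$, we obtain
$$\theta(\mu)=\max_{y\in M^*}\theta_y(W(\mu))+O(1).$$
Each $\theta_y$ is regular by induction, and so is $\theta$. ■

**Theorem 11** *If $\Phi$ and $\alpha$ are in $\mathbf{QF}^2$, then the hardening weight is regular. That is, $h_n\asymp1$ or $h_n\asymp L^p$, where $L$ is one of $n,\log n,\log\log n,\dots$ and $p\in\{\frac12,1,2\}$.*

**Proof** Since $1\le v\le e^v$ for $v\ge1$, we have
$$R_n(w)\le\frac{e^{-w}P_n'(e^{-w})}{P_n(0)}\le R_n(w-1).$$
By Theorem 9, $\log P_n(0)=E_0(n)+O(1)$ for an expansion $E_0$. For each triple $(S,r,\sigma)$ of Lemma 5, the function $E_0(\mu+r)+\mu-\sigma\log\mu$ is an expansion up to $O(1)$, by (E3). Let $\theta_S$ be the threshold of $S$ against that expansion. Lemma 5 gives $h_n\asymp\max(1,\max_S\theta_S(n-r))$, which is regular by Proposition 10. ■

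### 5.4. Every Scale Occurs

**Theorem 12** *For every scale $s$, there are $\Phi$ and $\alpha$ in $\mathbf{QF}^2$ with $h_n\asymp s(n)$.*

**Proof** Let $\mathsf A$ be nullary and $\alpha=\neg\mathsf A$. With no other rule, $R_n(w)=e^{-w}$. With the hard rule $\mathsf B(x)\to\mathsf A$, we get $R_n(w)=2^ne^{-w}$. With the hard rule $\mathsf E(x,y)\to\mathsf A$ instead, we get $R_n(w)=2^{n^2}e^{-w}$. These give the scales $1$, $n$ and $n^2$.

For $\sqrt n$, take $\alpha=\neg\mathsf F(x,y)$ and the hard rules
$$\mathsf F(x,y)\to\mathsf F(x,x),\quad\mathsf F(x,x)\to\mathsf F(y,y),\quad\mathsf B(x)\wedge\mathsf B(y)\to\mathsf F(x,y),\quad\mathsf E(x,y)\to\mathsf B(x).$$
If $\mathsf F$ is empty, so are $\mathsf B$ and $\mathsf E$. Otherwise $\mathsf F$ is reflexive and contains $\mathsf B\times\mathsf B$. With $z=e^{-w}$,
$$R_n(w)=\sum_{k=0}^n\binom nk2^{nk}z^{n+k(k-1)}(1+z)^{n(n-1)-k(k-1)}.$$
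The term $k=\lceil\sqrt n\rceil$ exceeds $1$ for $w<\frac13\sqrt n\log2$. Conversely, $n+k(k-1)\ge\max(n,k\sqrt n)$. So at $w=2\sqrt n$ every term is $O(2^ne^{-n^{3/2}})$. Thus $h_n\asymp\sqrt n$.

It remains to turn a pair with $h_n\asymp s(n)$ into a pair with hardening weight $h_n^+\asymp s(\log n)$. Add a unary predicate $\mathsf P$. Guard every formula, including $\alpha$, by the premise that all its variables satisfy $\mathsf P$. Add hard rules that make an old atom false whenever one of its arguments is outside $\mathsf P$. Finally, add the soft rule $(\neg\mathsf P(x)\vee\neg\mathsf P(y),K)$. Then
$$Z^+_{n,v}=\sum_{m=0}^n\binom nme^{-Km^2}Z_{m,v},$$
where an interpretation of size $0$ is an assignment to the nullary atoms.

For some $C_0$ we have $e^{-C_0(m^2+1)}\le Z_{m,0}\le P_m(1)\le e^{C_0(m^2+1)}$. Take $K=C_0+1$. The term $m=\lfloor\eta\log n\rfloor$, with $\eta$ small, shows that $Z^+_{n,0}\ge e^{2c\log^2n}$ for some $c>0$. The total weight with $|\mathsf P|=m$ is $O(n^me^{-m^2})$. So the values of $m$ outside $J_n=[c\log n,2\log n]$ have total weight $o(Z^+_{n,0})$. For $w\ge0$, it follows that
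$$R_n^+(w)=o(1)+\sum_{m\in J_n}\pi_n(m)R_m(w),\qquad\pi_n(m)=\binom nm\frac{e^{-Km^2}Z_{m,0}}{Z^+_{n,0}},$$
and $\sum_{m\in J_n}\pi_n(m)=1-o(1)$. Hence $\min_{J_n}h_m-1\le h_n^+\le\max_{J_n}h_m+1$ for large $n$, which gives $h^+_n\asymp s(\log n)$. ■

## 6. Negative Results

In this section, we show that Theorem 11 fails if we allow a third variable or existential quantifiers.

Consider a deterministic counter machine started with all counters at zero. In each step, it either increments a counter, or tests a counter for zero and decrements it if possible. A halting state is treated as an idle loop. Some states are *marked*, and $g(n)$ is the number of marked states among the first $n$ configurations.

**Theorem 13** *From any such machine, one can construct $\Phi$ in $\mathbf{QF}^3$, with integer or infinite weights, and a rule $\alpha=\neg\mathsf A$ such that $h_n=g(n)+O(1)$.*

**Proof** Prepend an idle step, which changes $g$ by at most one. Then all counters stay below $n$ during the first $n$ steps. Domain elements will represent both times and counter values. For each counter, binary predicates $\mathsf{Old}$ and $\mathsf{New}$ give its value before and after a step. The following hard rules are in $\mathbf{QF}^3$.

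- The relation $<$ is a strict linear order, and $\mathsf{First}(x)\to\neg(y<x)$.
- $\mathsf{Succ}(x,y)\to x<y\wedge\neg(x<z\wedge z<y)$.
- Each element satisfies exactly one state predicate $\mathsf Q_q$, and each $\mathsf{Old}$ and $\mathsf{New}$ is a partial function.
- $\mathsf{First}(x)\to\mathsf Q_{\rm start}(x)$, and $\mathsf{First}(x)\wedge\mathsf{Old}(x,y)\to y=x$.
- $\mathsf{Succ}(x,y)\wedge\mathsf{New}(x,z)\to\mathsf{Old}(y,z)$.
- $\mathsf Q_q(x)\wedge\mathsf{Old}(x,y)\wedge\mathsf{New}(x,z)$ implies $z=y$ if $q$ leaves the counter alone, $\mathsf{Succ}(y,z)$ if $q$ increments it, and $\mathsf{Succ}(z,y)\vee(\mathsf{First}(y)\wedge z=y)$ if $q$ tests it.
- $\mathsf{Succ}(x,y)\wedge\mathsf Q_q(x)\wedge\mathsf{Old}(x,z)$, for the counter used by $q$, implies that $y$ has the correct next state. The zero test is read from $\mathsf{First}(z)$.

These rules do not force the relations to be total. Define the *deficiency* of a model as
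$$d=(1-|\mathsf{First}|)+(n-1-|\mathsf{Succ}|)+\sum_{\rm counters}\big(2n-|\mathsf{Old}|-|\mathsf{New}|\big).$$
Every summand is nonnegative. Add the soft rule $(\mathsf{First}(x)\wedge y=y,\,K)$, and the soft rule $(\mathsf R(x,y)\wedge z=z,\,K)$ for each binary predicate $\mathsf R$ in this display. The weight of a model is then proportional to $e^{-Knd}$.

Each order has exactly one model with $d=0$, namely the run of the machine. Now fix an order and $d\ge1$. There are $2^{O(n)}$ choices for $\mathsf{First}$, $\mathsf{Succ}$, the states and the domains of the partial functions. List the values of one counter in the order $\mathsf{Old},\mathsf{New},\mathsf{Old},\dots$ along time. Each value is determined by the preceding one, except at the start, after an undefined value, or after a missing $\mathsf{Succ}$ link. There are at most $d+1$ exceptions. So the order has at most $2^{O(n)}n^{O(d)}\le e^{Cnd}$ models of deficiency $d$, for an integer $C$ computable from the machine.

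Take $K=C+2$. Add a nullary predicate $\mathsf A$ and the soft rule $(\mathsf A\wedge\bigvee_{q\text{ marked}}\mathsf Q_q(x),\,1)$. Making $\mathsf A$ true multiplies the weight by $e^{g(n)}$ when $d=0$, and by at most $e^n$ otherwise. Thus $Z_{n,1}/Z_{n,0}=e^{g(n)}(1+o(1))$, and (1) gives the claim. ■

**Corollary 14** *In $\mathbf{QF}^3$, the hardening weight can have order $n^r$ for any rational $r\in(0,1)$. It is undecidable whether the hardening weight of a given pair in $\mathbf{QF}^3$ is bounded.*

**Proof** Write $r=a/b$. Let the machine hold $2^{aj}$ and $2^{bj}$ in two counters at the start of round $j$. In that round it multiplies them by $2^a$ and $2^b$, and only the steps of the first multiplication are marked. The round has $\Theta(2^{bj})$ steps, of which $\Theta(2^{aj})$ are marked, so $g(n)\asymp n^r$.

If only the halting state is marked, then $g$ is unbounded exactly when the machine halts. This is undecidable (Minsky, 1967). ■

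**Proposition 15** *There is a two-variable MLN with existential quantifiers, and a rule $\alpha$, such that $h_n=1$ for infinitely many $n$, while $h_n\sim\frac1{10}\log n$ along another infinite sequence.*

**Proof** Take $\alpha=\neg\mathsf A$ and the soft rules $(\neg\mathsf P(x)\vee\neg\mathsf P(y),\log2)$ and $(\mathsf A\wedge\mathsf P(x),\frac85\log2)$. Let $\beta_i(x)=\exists y\,(\mathsf E_i(x,y)\wedge\mathsf P(y))$, and take the hard rules $\beta_1$ and $\mathsf A\to\beta_2\wedge\beta_3$. Up to a common factor, for $v\in\{0,1\}$,
$$Z_{n,v}=\sum_{k=1}^n\binom nk2^{-k^2+8vk/5}\,(1-2^{-k})^{(1+2v)n}.$$
Fix $t>0$ and let $n=\lfloor t\,i\,2^i\log2\rfloor$ with $i\to\infty$. Then $2^i=n^{1+o(1)}$ and $n2^{-i}\sim t\log n$. For fixed $j\in\mathbb Z$, the term $k=i+j$ divided by $\binom ni2^{-i^2}$ equals
$$n^{\,8v/5-j-(1+2v)t2^{-j}+o(1)}.$$
The terms are log-concave in $k$, so a bounded range of $j$ dominates the sum. With $m(t)=\min_{j\in\mathbb Z}(j+t2^{-j})$, we get
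$$Z_{n,1}/Z_{n,0}=n^{\,8/5+m(t)-m(3t)+o(1)}.$$
Now $m(1)=1$, $m(3)=5/2$, $m(4/3)=4/3$ and $m(4)=3$. So the exponent tends to $1/10$ for $t=1$, and to $-1/15$ for $t=4/3$. ■

## 7. The Smokers-Drinkers-Friends Network

We return to the example of Xiong et al. (2026, Section 6.1). Friendship $fr$ is irreflexive by a hard rule. The rules $sm(x)\Rightarrow dr(x)$ and $dr(x)\Rightarrow sm(x)$ have weight 1. The rule $sm(x)\wedge fr(x,y)\Rightarrow sm(y)$ and its analogue for $dr$ have weight 2. The rule to be hardened is $\alpha=fr(x,y)\Rightarrow fr(y,x)$.

There are four 1-types, two of weight $1$ and two of weight $e^{-1}$. A pair of elements of the same type contributes the factor $2+2z$ to $P_n(z)$. A pair of different types contributes at most $\kappa(2+2z)$, where $\kappa=(1+e^{-2})/2<1$.

There are at most $4(3n)^m$ type assignments whose largest class misses exactly $m$ elements, and each has at least $nm/2$ pairs of different types. Summing over $m\ge1$ gives, uniformly in $z\ge0$,
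$$P_n(z)=2(2+2z)^{\binom n2}\big(1+O(n\kappa^{n/2})\big).$$
By (1),
$$d_n(w)=1-(1+e^{-w})^{-\binom n2}+O(n\kappa^{n/2}),\qquad h_n=2\log n-\log(2\log2)+o(1).$$
This network therefore lies on the scale $\log n$. At weight 10, the TV distance is about $0.50$ for $n=175$ and exceeds $0.99$ for $n=500$. Each doubling of the domain requires about $1.39$ more weight.

## 8. Conclusion

We determined all growth rates of the weight at which a soft rule becomes close, in TV distance, to the hard rule in quantifier-free two-variable MLNs. They form a discrete list, generated from $n^2$, $n$ and $\sqrt n$ by repeatedly replacing $n$ with $\log n$, together with the bounded case. The same argument gives the form of the partition function up to a constant factor. A third variable or existential quantifiers destroy the classification.

Two questions remain open. The first is whether the scale of a given two-variable pair can be computed. Our proof tests equalities between real numbers built from exponentials and logarithms, so it does not by itself give an algorithm. The second is which growth rates are possible with two variables and existential quantifiers, once oscillation is allowed.
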